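# Low-Rank Matrix Estimation Needs the Condition Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the cost of recovering a $p\times p$ matrix of rank $r$ from $n$ Gaussian measurements depends on its condition number $\kappa$. A sparse vector can be recovered in a number of arithmetic operations that does not depend on its entries. For matrices, even the methods described as free of the condition number are only guaranteed to find the column space after order $\log\kappa$ iterations.

We show that the true dependence is $\log\log\kappa$. We give an algorithm that uses $O(pr)$ measurements and $O(r\log\log\kappa)$ iterations. Assuming that learning parity with noise (LPN) is hard over large prime fields, we prove that every algorithm needs $\Omega(\log\log\kappa)$ operations when $r\ge p^{\Omega(1)}$, even with $p^2/2$ measurements. For algorithms whose intermediate results have polynomial size, ordinary binary LPN rules out independence of $\kappa$ already in rank two. Under exponential LPN hardness, we determine the price of removing $\kappa$ for constant rank: it is $\exp(\widetilde\Theta(p^2/n))$.

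## 1 Introduction

The subject of this paper is the affine rank minimization problem

$$\min_L\ F(L)=\frac1{2n}\|y-\mathcal A(L)\|_2^2\qquad\text{s.t.}\quad \operatorname{rank}(L)\le r. \tag{1}$$

Here $\mathcal A(L)_i=\langle A_i,L\rangle$ for $i\le n$, and $y=\mathcal A(L^*)+e$. The matrix $L^*\in\mathbb R^{p\times p}$ has nonzero singular values $\sigma_1\ge\dots\ge\sigma_r$ and condition number $\kappa=\sigma_1/\sigma_r$.

Soltani and Hegde [1] asked for fast algorithms whose cost does not depend on the spectrum of $L^*$. Their algorithm, MAPLE, reaches Frobenius error $\vartheta\|L^*\|_F$ in $O(\log(1/\vartheta))$ iterations. This guarantee says nothing about the weakest component of $L^*$ until $\vartheta<1/\kappa$. If we want the column space of $L^*$, even to one digit, the bound becomes $O(\log\kappa)$.

Sparse recovery has no such term. Orthogonal matching pursuit recovers a $k$-sparse vector exactly in $k$ iterations, however widely its entries vary [11]. Most results on sparse vectors have low-rank counterparts, so one might expect a better algorithm to remove $\kappa$ altogether. We show that the dependence can be reduced exponentially but, under cryptographic assumptions, cannot be removed.

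### 1.1 Our contributions

***Doubly logarithmic convergence.*** Adding a Gauss–Newton step to MAPLE lowers the iteration count to $O(r\log\log\kappa+\log\log(1/\vartheta))$. The algorithm starts from zero, has optimal sample complexity, and is stable under noise (Theorem 7).

***A matching lower bound.*** Under LPN over large fields, no algorithm finds the column space in $\operatorname{poly}(p)\,(\log\log\kappa)^{1-\alpha}$ arithmetic operations, for any $\alpha>0$. Independence of $\kappa$ remains impossible if singular value decompositions (SVDs) and global optimization are provided to any positive tolerance (Theorem 10).

***Hardness in the smallest ranks.*** Consider algorithms whose intermediate results have polynomial degree and coefficient length, as in Gaussian elimination. Under binary LPN, none of them handles rank two from $p^{2-\gamma}$ measurements in $\operatorname{poly}(p)$ operations, and none recovers a rank-one matrix exactly (Corollary 12).

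***The price of removing the condition number.*** For constant rank, $\exp(\widetilde O(p^2/n))$ operations suffice regardless of $\kappa$. Under exponential LPN, and counting the size of intermediate results, the exponent is optimal up to logarithmic factors (Theorem 13).

### 1.2 Techniques

Gauss–Newton methods are known to converge quadratically once the error is below $\sigma_r$. We show that they also do so between any two consecutive singular values. The algorithm can therefore cross each gap in the spectrum in doubly logarithmic time.

For the lower bounds, we let the smallest singular value tend to zero. An algorithm that continues to work must compute a nonzero polynomial that vanishes on all measurements of matrices of lower rank. We call such a polynomial an *annihilator*. At this point matrices and vectors behave differently. Sparse vectors form exponentially many subspaces, and a sparse solver can use comparisons to pick a different polynomial for each. Low-rank matrices form one irreducible variety, so a single polynomial must vanish on all of them, including all sparse ones. Modulo a large prime, that polynomial recognizes the syndromes of sparse errors.

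Constant rank needs another idea, because the operators that encode LPN in rank one are highly degenerate. We lift such an operator from a finite field to a generic integer operator, and then divide the annihilator by the largest possible power of the characteristic. An algorithm that is correct only for typical real Gaussian measurements thereby gives a test for *every* bilinear map of the same dimensions over a finite field.

## 2 Prior Work

Algorithms for (1) fall into three groups according to their dependence on $\kappa$.

The first group converges linearly. It includes singular value projection [4], MAPLE [1], preconditioned factorized methods [5, 6, 7], and reweighted least squares [10] for the nuclear norm relaxation [2]. Their bounds for finding the column space grow at least like $\log\kappa$.

The second group consists of Gauss–Newton methods [8, 9]. They converge quadratically within distance $O(\sigma_r)$ of $L^*$. Reaching that neighborhood with a method from the first group again costs order $\log\kappa$ iterations. We know of no earlier global guarantee that is sublogarithmic in $\kappa$ and polynomial in $p$ at $n=O(pr)$. Our scale-by-scale count is modeled on the analysis of CoSaMP [12].

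The third group is algebraic and does not depend on $\kappa$. Linearization solves sufficiently overdetermined quadratic systems [13]. Johnston, Lovitz and Vijayaraghavan [14] find planted matrices of constant rank in generic subspaces of codimension $\Theta(p^2)$ in polynomial time. Joux and Narayanan [15] relate multilinear systems to hyperdeterminants and discuss hardness modulo primes. Theorem 13(a) belongs to this group.

Our lower bounds borrow several tools. Following a generic path of a computation tree is standard [16]. Lipton [17] derived arithmetic lower bounds from a cryptographic assumption. Extracting lowest-order terms of elements of an ideal is central to [19]. The link between decoding and the MinRank problem appears in [26]. The representation of a sparse vector as a quadratic function of a shorter vector is due to Jain, Lin and Sahai [20].

## 3 Algorithm and Analysis

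This section gives the algorithm and the structural result behind the lower bounds. All proofs are in the appendix.

### 3.1 Preliminaries

We write $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. Logarithms are to base two, and $\kappa\ge4$ inside asymptotic notation. The orthogonal projector onto the column space of $L^*$ is $\Pi^*$. We call $\mathcal A$ *Gaussian* if all entries of the $A_i$ are independent standard normal variables.

**Definition 1 (RIP).** The operator $\mathcal A$ has the $(k,\delta)$ restricted isometry property if $\big|\frac1n\|\mathcal A(X)\|_2^2-\|X\|_F^2\big|\le\delta\|X\|_F^2$ whenever $\operatorname{rank}(X)\le k$.

For fixed $\delta$ and $n\ge C_\delta pk$, a Gaussian operator has this property with probability $1-e^{-\Omega(n)}$ [3].

**Definition 2 (Algorithm).** An algorithm with $s$ *steps* is a computation tree of depth at most $s$. Each step does one of the following:

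- loads an entry of $\mathcal A$ or $y$, the constant $1$, or a fresh standard normal number;
- applies $+,-,\times$ or $\div$ to two earlier values;
- branches three ways on the sign of an earlier value.

A leaf outputs a matrix of earlier values. Division by zero aborts the run. The tree may depend arbitrarily on $p,n,r$.

**Definition 3 (Numerical oracle).** A numerical oracle is an open set $\Gamma$ of triples $(x,\tau,z)$ that contains some $(x,\tau,z)$ for every real vector $x$ and every $\tau>0$. Called on earlier values $(x,\tau)$, it returns any such $z$. A call with $\tau\le0$ aborts. A call costs only the number of coordinates exchanged.

Examples are square roots, exponentials, an SVD with backward error below $\tau$, and minimization of a continuous function over a ball to tolerance $\tau$. Algorithms use oracles only where we say so.

Let $\zeta$ collect the random numbers and the oracle answers. Every value in a tree is a rational function of $(\mathcal A,y,\zeta)$. An integer polynomial has *size* at most $D$ if its degree is at most $D$ and the $\ell_1$ norm of its coefficients is at most $2^D$. A *presentation of size $D$* writes every value as a quotient of two such polynomials. If one exists, the algorithm has *growth* at most $D$.

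Unreduced fractions always give a presentation of size $2^s$, by induction on depth. Each of its polynomials is computed by at most $4s$ ring operations. Requiring polynomial steps and polynomial growth gives Koiran's weak model [18]. It ensures polynomial bit length on rational inputs, and it includes Gaussian elimination and orthogonal matching pursuit.

**Definition 4 (Tasks).** Let $\mathcal A$ be Gaussian and $e=0$. An algorithm *works up to condition number $K$* if, for each $L^*$ of rank $r$ with $\kappa\le K$, it outputs $\widehat\Pi$ with $\|\widehat\Pi-\Pi^*\|_2\le1/3$ with probability at least $2/3$. It is *condition-free* if it works up to every $K$. It is *exact* if, for each $L^*$ of rank $r$, it outputs $L^*$ with probability at least $2/3$. Probabilities are over $\mathcal A$ and the random numbers, and success is required for all admissible oracle answers.

### 3.2 A doubly logarithmic algorithm

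As in [1], a coarse low-rank projection suffices. The following one combines column pivoting [27] with powering [28].

**Lemma 5.** Given $G\in\mathbb R^{p\times p}$ and $k$, one can compute in $O(p^3)$ steps an orthogonal projector $\mathcal T_k(G)$ of rank at most $k$ with $\|G-\mathcal T_k(G)G\|_2\le2\sigma_{k+1}(G)$.

For a matrix $L$, define the linear space $\mathcal S(L)=\{LB+CL: B,C\in\mathbb R^{p\times p}\}$.

> **Algorithm 1: GN-MAPLE**
>
> **Inputs:** $\mathcal A$, $y$, rank $r$, iteration count $T$.
>
> **Initialization:** $L^0\leftarrow0$.
>
> **For** $t=0,\dots,T-1$:
> 1. $X\leftarrow\arg\min\{F(X):X\in\mathcal S(L^t)\}$
> 2. $G\leftarrow X-\nabla F(X)$
> 3. $L^{t+1}\leftarrow\mathcal T_{2r}(G)\,G$
>
> **Return:** $L^T$.

Put $\omega_k=(\sum_{k<i\le r}\sigma_i^2)^{1/2}$. The case $k=r$ of the next lemma is the usual source of local quadratic convergence [8].

**Lemma 6.** Let $L$ be any matrix and $\Delta=\|L-L^*\|_F$. For every $1\le k\le r$,
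$$\operatorname{dist}_F(L^*,\mathcal S(L))\le\min\{\Delta,\ \Delta^2/\sigma_k+\omega_k\}.$$

**Theorem 7 (Convergence of GN-MAPLE).** Suppose $\mathcal A$ has the $(6r,1/20)$ RIP, and let $0<\vartheta\le1$. If
$$T\ge 2r+\sum_{k=1}^{r-1}\log\log\frac{2\sigma_k}{\sigma_{k+1}}+\log\log\frac2\vartheta,$$
then
$$\|L^T-L^*\|_F\le\max\{\vartheta\sigma_r,\ 16\|e\|_2/\sqrt n\}.$$
Each iteration takes $O(np^2r^2)$ steps.

**Corollary 8.** For $n\ge Cpr$, some algorithm with $O(np^2r^3\log\log K)$ steps works up to condition number $K$.

For constant rank, an iteration costs the same order as one evaluation of $\nabla F$.

### 3.3 Condition-free algorithms compute annihilators

A *$k$-annihilator* is a nonzero integer polynomial $f(\mathcal A,y,\zeta)$ such that
$$f(\mathcal A,\mathcal A(UV^T),\zeta)\equiv0,$$
where $U,V$ are $p\times k$ matrices of indeterminates.

**Theorem 9.** Let $p$ be large and $2pr<n\le p^2$.

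(a) Let $r\ge2$ and $p\le s\le D\le2^s$. Fix a presentation of size $D$ of an algorithm with $s$ steps. Suppose that the algorithm works up to condition number $2^{25sD}$ without oracles, or is condition-free with oracles. Then some numerator or denominator in the presentation is an $(r-1)$-annihilator.

(b) Let $r\ge1$. An exact algorithm of growth $D$, with oracles allowed, can be extended by $\operatorname{poly}(p)$ steps so that its growth is $\operatorname{poly}(p,D)$ and every presentation contains an $r$-annihilator.

### 3.4 Discussion: main results and novelty

The lower bounds below hold for typical Gaussian measurements, without noise, and for an answer required only to constant accuracy. They therefore constrain every method whose guarantee rests on the RIP or on restricted strong convexity and smoothness. They are consistent with [1], where error is measured relative to $\|L^*\|_F$.

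The lower bounds are conditional, and they match Corollary 8 only up to factors polynomial in $p$. They do not cover specially designed measurement operators, or irrational operations performed with zero error.

## 4 Applications

We apply Theorem 9 in three settings. For a prime $q$, the problem $\mathrm{LPN}(q,n,\eta)$ is to distinguish $(H,Hx)$ from a uniformly random pair. Here $H\in\mathbb F_q^{n\times2n}$ is uniform. Each coordinate of $x$ is independently a uniform nonzero element with probability $\eta$, and zero otherwise. We use three assumptions about Boolean circuits.

- **Binary LPN.** For each $\beta\in(0,1)$, polynomial-size circuits have negligible advantage against $\mathrm{LPN}(2,n,n^{-\beta})$.
- **Large-field LPN.** The same holds for every sequence of primes $q\le2^{\operatorname{poly}(n)}$.
- **Exponential LPN.** There is $c>0$ such that, for each $\beta<1$, all large $n$, all $\eta\in[n^{-\beta},1/10]$ and all primes $q\le2^n$, circuits of size $2^{c\eta n}$ have advantage below $1/2$.

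Assumptions of the first two kinds are widely used in cryptography [20, 21, 22]. The third says that information set decoding [23] is optimal up to a constant in the exponent.

**Table 1.** Steps that suffice to find the column space when $r$ is constant.

| Algorithm | Measurements | Steps |
|---|---|---|
| MAPLE [1] | $n\ge Cp$ | $O(np^2\log\kappa)$ |
| **GN-MAPLE** | $n\ge Cp$ | $O(np^2\log\log\kappa)$ |
| **Theorem 13(a)** | $Cp\le n\le p^2$ | $\exp(O(p^2\log p/n))$ |

### 4.1 Unrestricted real arithmetic

The first bound places no restriction on growth.

**Theorem 10.** Assume large-field LPN. Fix $c\in(0,1)$ and a polynomially bounded $s=s(p)\ge p$. For all large $p$, all $r\ge p^c$ and all $2pr<n\le p^2/2$:

(a) no algorithm with $s$ steps works up to condition number $2^{2^{2s}}$;

(b) no algorithm with $s$ steps is condition-free, even with numerical oracles.

**Time complexity.** Taking $s=p^b$ with $b>a/\alpha$ rules out every bound of the form $p^a(\log\log\kappa)^{1-\alpha}$. The exponent of $\log\log\kappa$ in Corollary 8 is therefore optimal.

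### 4.2 Constant rank

When growth is controlled, the reduction works in every rank and every characteristic.

**Theorem 11.** Let $p$ be large, $w=\lceil\log n\rceil$, $2pr<n\le p^2/(10w^2)$ and $S\ge p$. Consider an algorithm, with oracles allowed, whose steps and growth are at most $S$. Suppose it is condition-free with $r\ge2$, or exact with $r\ge1$. Then there is $D=S^{O(1)}$ with the following property. For every prime $q$, with $m=\lceil\log_q(100D)\rceil$, and every
$$\eta\le\frac{p^2}{25\,m\,n^2w^2},$$
some circuit of size $(S\log q)^{O(1)}$ has advantage at least $1/(2m)$ against $\mathrm{LPN}(q,n,\eta)$.

Without oracles, "condition-free" can be weakened to "works up to condition number $2^{S^C}$", for an absolute constant $C$.

**Corollary 12.** Assume binary LPN, fix $\gamma\in(0,1)$, and let $2pr<n\le p^{2-\gamma}$. No algorithm with polynomial steps and growth is condition-free for $r\ge2$ or exact for $r\ge1$. If $n=p^{1+o(1)}$, it suffices that binary LPN is hard for a single $\beta>0$.

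**Sample complexity.** For constant rank, $O(p)$ measurements suffice if the running time may contain a factor $\log\log\kappa$. Without that factor, these algorithms need $p^{2-o(1)}$ measurements, nearly as many as the matrix has entries.

### 4.3 The trade-off between samples and time

**Theorem 13.** (a) For $48pr\le n\le p^2$, there is an exact algorithm whose steps and growth are $\exp(O(r^2p^2\log p/n))$. Hence there is also a condition-free algorithm with these bounds.

(b) Assume exponential LPN, fix $\gamma\in(0,1)$, and let $2pr<n\le p^{2-\gamma}$. Every condition-free algorithm for $r\ge2$, and every exact algorithm for $r\ge1$, has steps or growth at least $\exp(\Omega(p^2/(n\log^2p)))$.

At constant rank and the optimal sample size $n=\Theta(p)$, the cost is thus $O(p^3\log\log\kappa)$ with the condition number and $\exp(\widetilde\Theta(p))$ without it.

## Appendix: Proofs

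We use three known facts.

- **Schwartz–Zippel.** Draw each coordinate independently and uniformly from a set of $B$ field elements. A nonzero polynomial of degree at most $d$ vanishes at this point with probability at most $d/B$.
- **Carbery–Wright [24].** If $g\ne0$ has degree at most $d$ in independent standard normal variables, then $\Pr(|g|\le t^d\|g\|_{L^2})\le Cdt$ for all $t>0$.
- **Mahler [29].** If $g$ divides $f\neq0$ in $\mathbb Z[x_1,\dots,x_N]$, then $\|g\|_1\le2^{N\deg f}\|f\|_1$.

### A.1 Proofs for Section 3.2

**Proof of Lemma 5.** Assume $k<p$, since otherwise the identity works. Let $h$ be the least power of two with $4^h\ge2^k\sqrt p$. Compute $B=(GG^T)^h$ by repeated squaring. With Strassen's multiplication this takes $O(p^3)$ steps.

Run $k$ rounds of Gram–Schmidt on the columns of $B$, always choosing the longest residual column and stopping if all residuals vanish. Let $\Pi$ project onto the chosen columns. No normalization, and hence no square root, is needed.

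Let $\ell$ be the length of the longest remaining residual column. If $\ell>0$, the triangular QR factor of the chosen columns together with this one has the form $\Lambda W$. Here $\Lambda$ is diagonal with entries at least $\ell$, and $W$ is unit triangular with entries bounded by $1$ in absolute value. The absolute row and column sums of $W^{-1}$ are at most $2^k$, so $\sigma_{k+1}(B)\ge2^{-k}\ell$. In all cases, therefore,
$$\|(I-\Pi)B\|_2\le\sqrt p\,\ell\le2^k\sqrt p\,\sigma_{k+1}(G)^{2h}.$$
For a unit vector $x$ with $\Pi x=0$, Jensen's inequality gives
$$\|G^Tx\|_2^{2h}\le x^TBx\le(2\sigma_{k+1}(G))^{2h}.\qquad\square$$

**Proof of Lemma 6.** Let $C$ and $R$ project onto the orthogonal complements of the column and row spaces of $L$. The distance equals $\|CL^*R\|_F$. It is at most $\Delta$ because $L\in\mathcal S(L)$.

Let $L_k^*$ be the rank-$k$ truncation of $L^*$. Then $L^*_k=L^*(L^*_k)^+L^*$, where $+$ denotes the pseudoinverse. Since $CL=0$ and $LR=0$,
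$$CL_k^*R=C(L^*-L)(L_k^*)^+(L^*-L)R.$$
This matrix has Frobenius norm at most $\Delta^2/\sigma_k$. The remainder $C(L^*-L^*_k)R$ has norm at most $\omega_k$. $\square$

**Proof of Theorem 7.** Write $\delta=1/20$, $\mu=\|e\|_2/\sqrt n$, $\Delta_t=\|L^t-L^*\|_F$ and $d_t=\operatorname{dist}_F(L^*,\mathcal S(L^t))$.

*One iteration.* Matrices in $\mathcal S(L^t)$ have rank at most $4r$. Compare $X$ with the point of $\mathcal S(L^t)$ nearest to $L^*$. The RIP and the triangle inequality give
$$\sqrt{1-\delta}\,\|X-L^*\|_F\le\sqrt{1+\delta}\,d_t+2\mu.$$
Next, $G=L^*+E$, where
$$E=(I-\tfrac1n\mathcal A^*\mathcal A)(X-L^*)+\tfrac1n\mathcal A^*e.$$
By the RIP and polarization, $\langle E,W\rangle\le\nu\|W\|_F$ for all $W$ of rank at most $r$, where
$$\nu=\delta\|X-L^*\|_F+\sqrt{1+\delta}\,\mu\le0.053\,d_t+1.14\,\mu.$$
Thus $\sum_{i\le r}\sigma_i(E)^2\le\nu^2$, and $\sigma_{2r+1}(G)\le\sigma_{r+1}(E)\le\nu/\sqrt r$.

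Let $\Pi=\mathcal T_{2r}(G)$, and let $R^*$ project onto the row space of $L^*$. Then $\|\Pi E\|_F^2\le2\nu^2$. By Lemma 5,
$$\|(I-\Pi)L^*\|_F\le\|(I-\Pi)GR^*\|_F+\|ER^*\|_F\le3\nu.$$
The two terms of $L^{t+1}-L^*=\Pi E-(I-\Pi)L^*$ are orthogonal, so
$$\Delta_{t+1}\le\sqrt{11}\,\nu\le d_t/4+4\mu. \tag{2}$$

*Counting iterations.* By (2), once $\Delta_t\le16\mu$ this remains true. We may therefore assume $\Delta_t>16\mu$ for all $t\le T$. Then (2) and Lemma 6 give, for every $k$,
$$\Delta_{t+1}\le\tfrac13\min\{\Delta_t,\ \Delta_t^2/\sigma_k+\omega_k\}.$$

Suppose $\Delta_t\le\omega_{k-1}$, as holds for $t=0$ and $k=1$. Since $\omega_{k-1}\le\sqrt2\max\{\sigma_k,\omega_k\}$, we get $\Delta_{t+1}\le\max\{\sigma_k/2,\omega_k\}$. Induction on $j$ gives
$$\Delta_{t+1+j}\le\max\{2^{-2^j}\sigma_k,\ \omega_k\}.$$
For $k<r$ we have $\omega_k\ge\sigma_{k+1}$. The error therefore reaches $\omega_k$ within $2+\log\log(2\sigma_k/\sigma_{k+1})$ iterations. For $k=r$ we have $\omega_r=0$, and the error reaches $\vartheta\sigma_r$ within $2+\log\log(2/\vartheta)$ iterations. Summing over $k$ proves the error bound.

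*Cost.* Using bases of the row and column spaces of $L^t$, step 1 is a least squares problem with $n$ equations and at most $4pr$ unknowns. The RIP forces $n\ge pr$. Forming and solving the normal equations takes $O(np^2r^2)$ steps, which dominates the rest. $\square$

**Proof of Corollary 8.** Take $\vartheta=1/9$ and output $\widehat\Pi=\mathcal T_r(L^T)$. On the RIP event,
$$\|(I-\widehat\Pi)L^*\|_2\le2\sigma_{r+1}(L^T)+\Delta_T\le3\Delta_T\le\sigma_r/3.$$
Hence $\|(I-\widehat\Pi)\Pi^*\|_2\le1/3$. It follows that $\widehat\Pi$ has rank $r$ and that $\|\widehat\Pi-\Pi^*\|_2\le1/3$. $\square$

### A.2 Proof of Theorem 9

Replace each division by the zero function with an aborting leaf. Let $\mathcal P$ be the set of nonzero numerators and denominators in the presentation, so $|\mathcal P|\le3^{s+2}$. At a point where no member of $\mathcal P$ vanishes, every computed value equals the value of its fraction.

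**Part (a).** Put $k=r-1$, and suppose that $\mathcal P$ contains no $k$-annihilator. Draw Gaussian $U,V\in\mathbb R^{p\times k}$ and set $L_0=UV^T$. Choose orthonormal $u_1,u_2$ orthogonal to its columns, and a unit vector $v$ orthogonal to its rows. Set
$$L_i=L_0+\epsilon u_iv^T,\qquad i=1,2.$$
Both matrices have rank $r$. Their column projectors differ by $u_1u_1^T-u_2u_2^T$, which has norm $1$. We run the algorithm on $L_0,L_1,L_2$ with the same $\mathcal A$ and $\zeta$, and show that the outputs are nearly equal.

*Without oracles.* Take $\epsilon=2^{-24sD}$. For $f\in\mathcal P$, the integer polynomial $\tilde f=f(\mathcal A,\mathcal A(UV^T),\zeta)$ is nonzero and has degree at most $3D$. Pairing it with the Hermite polynomial of one of its top-degree monomials shows that $\|\tilde f\|_{L^2}\ge1$. Apply Carbery–Wright with $t=4^{-s}/D\ge2^{-3s}$, and take a union bound. With probability $1-o(1)$,
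$$|\tilde f|\ge2^{-9sD}\quad\text{for all }f\in\mathcal P.$$

Also with probability $1-o(1)$, all Gaussian variables are at most $s$ in absolute value, and $\sigma_k(U),\sigma_k(V)\ge1/p$. The nonzero singular values of $L_0$ then lie in $[p^{-2},s^4]$, so $\kappa(L_i)\le2^{25sD}$.

On these events, all inputs of the three runs are bounded by $2s^6\le2^s$. Replacing $L_0$ by $L_i$ changes each input by at most $s^2\epsilon$. Each $f\in\mathcal P$ is therefore bounded by $2^{2sD}$ and changes by at most
$$D\,2^{D+sD}s^2\epsilon\le2^{-21sD}.$$
No member of $\mathcal P$ changes sign, so the three runs reach the same leaf. If it is not an aborting leaf, each output entry $P/Q$ changes by at most
$$\frac{2\cdot2^{2sD}\cdot2^{-21sD}}{\frac12\,2^{-18sD}}=4\cdot2^{-sD}.$$
The outputs for $L_1$ and $L_2$ are then within $8p2^{-sD}<1/3$ in spectral norm, so they cannot both be correct.

However, for each $(U,V)$ satisfying the bounds above, both runs succeed with probability at least $1/3$. This is a contradiction.

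*With oracles.* In the run on $L_0$, draw each answer from the standard Gaussian law conditioned on the nonempty open set of admissible answers. Fill unused coordinates of $\zeta$ with independent Gaussians. The joint law of $(\mathcal A,U,V,\zeta)$ has a density, so almost surely no $\tilde f$ vanishes.

For each such outcome, continuity and openness of the oracles give a positive threshold for $\epsilon$. Below it, the same answers are admissible for $L_1$ and $L_2$, the same leaf is reached, and any outputs differ by less than $1/3$. Some fixed $\epsilon>0$ lies below this threshold with probability at least $0.9$. Both runs succeed with probability at least $1/3$, which is again a contradiction.

**Part (b).** At each leaf with output $\widehat L$, also compute
$$\Psi=\|\mathcal A(\widehat L)-y\|_2^2+\sum_{|I|=|J|=r+1}\det(\widehat L_{I,J})^2.$$
Up to sign, the sum is a coefficient of the characteristic polynomial of $\widehat L^T\widehat L$. Newton's identities compute it in $\operatorname{poly}(p)$ steps. Putting the entries of $\widehat L$ over a common denominator shows that the growth remains $\operatorname{poly}(p,D)$.

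The rational function $\Psi$ is nonzero. Otherwise, evaluating the formulas of this leaf would show that for almost every $(\mathcal A,y)$, some matrix of rank at most $r$ has measurements $y$. For fixed $\mathcal A$, such vectors $y$ form a polynomial image of $\mathbb R^{2pr}$, which is a null set because $n>2pr$.

Suppose a presentation contains no $r$-annihilator. Run the algorithm on $L^*=UV^T$ with Gaussian $p\times r$ factors, drawing oracle answers as above. Almost surely it aborts or has $\Psi\ne0$. In neither case does it output $L^*$, contrary to exactness. $\square$

### A.3 Proof for Section 4.1

**Proof of Theorem 10.** Suppose that (a) or (b) fails for infinitely many $p$. Use the unreduced presentation, with $D=2^s$. For large $s$ we have $25sD\le2^{2s}$. Theorem 9 gives an $(r-1)$-annihilator $f$ of size at most $2^s$, computed by at most $4s$ ring operations.

A nonzero coefficient of $f$ has at most $2^s$ prime divisors. There are more than $2^s$ primes in $[2^{2s-1},2^{2s}]$, so we can choose such a prime $q$ with $f\not\equiv0\pmod q$.

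Let $(H,y)$ be an instance of $\mathrm{LPN}(q,n,n^{-\beta})$ with $\beta=1-c/4$. Append $p^2-2n$ uniform columns to $H$. Read the rows as $p\times p$ matrices to obtain an operator $\mathcal A$ over $\mathbb F_q$. Draw $\zeta$ uniformly, and accept if $f(\mathcal A,y,\zeta)=0$. This test has polynomial size.

If $y$ is uniform, Schwartz–Zippel bounds the acceptance probability by $2^s/q=o(1)$.

If $y=Hx$, then $y=\mathcal A(L)$, where $L$ is $x$ padded with zeros and arranged as a matrix. The expected number of nonzero entries is $2n^{c/4}\le2p^{c/2}$. With probability $1-o(1)$ there are at most $r-1$ of them. Then $L=UV^T$ with $U,V\in\mathbb F_q^{p\times(r-1)}$. The identity defining an annihilator holds modulo $q$, so the test accepts.

The advantage is $1-o(1)$ for infinitely many $n$, contradicting large-field LPN. $\square$

### A.4 Proofs for Section 4.2

Consider an algorithm as in Theorem 11, extended as in Theorem 9(b) in the exact case. Write all its values in lowest terms. By Mahler's inequality, this presentation has size $D=S^{O(1)}$. We may assume that $D$ also bounds $p$, the number of steps and the number of variables. Theorem 9, with $s=D$, shows that some numerator or denominator $f$ is a $k$-annihilator with $k\ge1$. Setting columns of $U,V$ to zero shows that it is a $1$-annihilator. Without oracles, this uses correctness only up to condition number $2^{25D^2}$.

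We first show that $f$ can be evaluated, following Kaltofen and Trager [25].

**Lemma 14.** Given $\operatorname{poly}(D)$ bits of advice, one can evaluate $f$ at any integer point $x$ in randomized time polynomial in $D$ and the length of $x$, with error probability at most $2^{-D}$.

*Proof.* Let $P/Q$ be the reduced fraction containing $f$, and consider the arithmetic steps on the path to it. Choose an integer point $a$, with coordinates $O(D^2)$, at which none of the nonzero numerators and denominators on this path vanishes. The advice consists of the path, $a$ and $Q(a)$.

Run these steps over $\mathbb Q(t)$ on the input $a+t(x-a)$, cancelling common factors after each step. Evaluation at $t=0$ shows that no divisor is zero. By the size bound and Mahler's inequality, all fractions have polynomial length.

Suppose that the restrictions of $P$ and $Q$ to this line are coprime. Scale the final fraction so that its denominator equals $Q(a)$ at $t=0$. Its numerator and denominator at $t=1$ are then $P(x)$ and $Q(x)$.

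We claim that coprimality holds for most $x$. The substitution $u\mapsto a+tu$ is an automorphism of $\mathbb Q[u,t,t^{-1}]$. Any common factor of $P(a+tu)$ and $Q(a+tu)$ is thus a constant times a power of $t$, and $Q(a)\ne0$ excludes positive powers. Their resultant in $t$, multiplied by their leading coefficients, is therefore a nonzero polynomial in $u$ of degree $O(D^2)$. Coprimality holds whenever this polynomial is nonzero at $u=x-a$.

For arbitrary $x$, draw a vector $b$ of random $O(D)$-bit integers. By Schwartz–Zippel, all the points $x+jb$, for $1\le j\le D+1$, satisfy this condition with probability at least $1-2^{-D}$. Evaluate $f$ at these points and interpolate to $j=0$. $\square$

Fix $q$ and $m$ as in Theorem 11, and put $\mathbb K=\mathbb F_{q^m}$. Then $|\mathbb K|\ge100D$.

**Lemma 15.** There is a randomized circuit of size $(D\log q)^{O(1)}$ with inputs $\bar{\mathcal A}:\mathbb F_q^{p\times p}\to\mathbb F_q^n$ and $y\in\mathbb K^n$, such that for *every* linear operator $\bar{\mathcal A}$:

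- each $y=\bar{\mathcal A}(uv^T)$ with $u,v\in\mathbb K^p$ is accepted with probability at least $0.9$;
- a uniform $y$ is accepted with probability at most $0.1$.

*Proof.* Represent $\mathbb F_q$ by $\{0,\dots,q-1\}$. Set $\mathcal A=\bar{\mathcal A}+q\mathcal A'$, drawing the entries of $\mathcal A'$ and $\zeta$ uniformly from $\{1,\dots,100D\}$. With probability at least $0.99$, the polynomial $g(y)=f(\mathcal A,y,\zeta)\in\mathbb Z[y]$ is nonzero. Assume that it is.

Write $g=q^ag_0$, where the reduction $\bar g_0$ modulo $q$ is nonzero. The identity $g(\mathcal A(uv^T))\equiv0$ holds over $\mathbb Z$. Dividing by $q^a$ and then reducing modulo $q$ gives
$$\bar g_0(\bar{\mathcal A}(uv^T))\equiv0. \tag{3}$$

It remains to test whether $\bar g_0(y)=0$. Let $R=\mathbb Z[\theta]/(\chi)$, where $\chi$ is monic of degree $m$, has coefficients in $\{0,\dots,q-1\}$, and is irreducible modulo $q$. Then $R/qR=\mathbb K$. For $z\in R$, let $\operatorname{ord}z$ be the largest $j$ with $z\in q^jR$, and put $\operatorname{ord}0=\infty$. Lift elements of $\mathbb K$ to $R$ coefficient by coefficient. Since $R$ is a free $\mathbb Z$-module,
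$$\operatorname{ord}g(y)\ge a,\quad\text{with equality exactly when }\bar g_0(y)\ne0.$$

We can compute $g(y)\in R$. Before reduction modulo $\chi$, it is an integer polynomial in $\theta$ of degree at most $Dm$. Lemma 14 gives its values at $Dm+1$ integers, and we interpolate.

The test draws a uniform $y'\in\mathbb K^n$ and accepts if $\operatorname{ord}g(y)>\operatorname{ord}g(y')$. By Schwartz–Zippel, a uniform point has order exactly $a$ with probability at least $0.99$. By (3), every point $\bar{\mathcal A}(uv^T)$ has larger order. Both claims follow. $\square$

**Proof of Theorem 11.** Put $b=\lceil4nw/p\rceil\le5nw/p$. Arrange the $2n$ noise coordinates in $\lceil2n/b^2\rceil$ blocks of shape $b\times b$, padding the last with zeros. Since $10nw^2\le p^2$,
$$\lceil2n/b^2\rceil\,bw\le2nw/b+bw\le p.$$
We can therefore label distinct elements of $\{1,\dots,p\}$ by triples $(j,i,l)$, where $j$ is a block, $i\le b$ and $l\le w$. Define a linear map $\pi$ from $p\times p$ matrices to vectors of length $2n$ by
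$$\pi(X)_{j,i,i'}=\sum_{l=1}^wX_{(j,i,l),(j,i',l)},$$
discarding the padded positions. Each block of $\pi(uv^T)$ is a sum of $w$ rank-one matrices, and different blocks use disjoint coordinates of $u$ and $v$. Consequently, every vector over $\mathbb K$ with at most $w$ nonzero entries per block has the form $\pi(uv^T)$.

Let $x_1,\dots,x_m$ be independent LPN noise vectors. Put $x=\sum_i\theta^{i-1}x_i\in\mathbb K^{2n}$. Its coordinates are independent, and each block contains at most $m\eta b^2\le1$ nonzero entries in expectation. The probability that some block contains more than $w$ is at most $2n/(w+1)!=o(1)$.

Take $\bar{\mathcal A}=H\pi$. With probability $1-o(1)$,
$$\sum_i\theta^{i-1}Hx_i=Hx=\bar{\mathcal A}(uv^T)$$
for some $u,v\in\mathbb K^p$. If the vectors $Hx_i$ are replaced by independent uniform vectors, the sum is uniform in $\mathbb K^n$. Lemma 15 distinguishes these two cases with advantage $0.8-o(1)$.

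Replace the $m$ vectors one at a time. One replacement changes the acceptance probability by at least $1/(2m)$. Insert the LPN challenge at that position, and fix all other random choices to preserve the advantage. This gives the required circuit. $\square$

**Proof of Corollary 12.** Apply Theorem 11 with $q=2$ and $S=\operatorname{poly}(p)$, so that $m=O(\log n)$. We have $p^2/n^2\ge n^{-\beta_0}$, where $\beta_0=(2-2\gamma)/(2-\gamma)<1$. Any fixed $\beta\in(\beta_0,1)$ makes $\eta=n^{-\beta}$ admissible for large $n$. The advantage $\Omega(1/\log n)$ is not negligible. If $n=p^{1+o(1)}$, every fixed $\beta>0$ is admissible. $\square$

### A.5 Proofs for Section 4.3

**Proof of Theorem 13(a).** Put $n_0=\lfloor n/4\rfloor\ge12pr$ and $d=\lceil11p^2r^2/n_0\rceil\le pr$.

*Equations.* Fix a set $I$ of $n_0$ measurements. Forms of degree $d$ in $(y_i)_{i\in I}$ make up a space of dimension at least $n_0^d/d!$. Substituting $y=\mathcal A(UV^T)$ maps them linearly into a space of dimension
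$$\binom{pr+d-1}{d}^2\le\frac{(2pr)^{2d}}{(d!)^2}<\frac{n_0^d}{d!},$$
where we used $d!\ge(d/\mathrm e)^d$ and $4\mathrm e<11$. Some nonzero form is therefore mapped to zero.

By Gaussian elimination, find the least degree in which such forms exist. Let $g_I$ be the first element of their reduced echelon basis. It depends on $\mathcal A$ only through the set $\{\mathcal A(L):\operatorname{rank}L\le r\}$.

*Gradients.* Let $\lambda_I=\nabla g_I(y)\in\mathbb R^n$, which is supported on $I$. Differentiating $g_I(\mathcal A(UV^T))\equiv0$ in $U$ gives $\mathcal A^*(\lambda_I)V=0$. Thus the kernel of $\mathcal A^*(\lambda_I)$ contains the row space of $L^*$.

By minimality of the degree, for each $\mathcal A$ all the $\lambda_I$ are nonzero for almost every $(U,V)$. By Fubini's theorem, some rank-$r$ matrix $L$ has this property for almost every $\mathcal A$. Every $L^*$ of rank $r$ equals $BLC$ with $B,C$ invertible. Replacing $\mathcal A$ by $X\mapsto\mathcal A(BXC)$ preserves the $g_I$ and preserves null sets of operators. Hence, for every $L^*$ of rank $r$, all the $\lambda_I$ are almost surely nonzero.

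*Recovery.* Start with $J=\{1,\dots,n\}$. While $|J|\ge n_0$, compute $\lambda_I$ for the first $n_0$ elements of $J$, and delete from $J$ an index at which $\lambda_I$ is nonzero. This yields $n-n_0+1$ linearly independent vectors.

Let $W$ be the common kernel of the corresponding matrices $\mathcal A^*(\lambda_I)$. If the rows of $X$ lie in $W$, then $\mathcal A(X)$ is orthogonal to all these vectors. It therefore lies in a fixed space of dimension $n_0-1<n/4$.

Put $j=\lfloor n/(2p)\rfloor$. Unit-norm matrices of rank at most $j$ form a semialgebraic set of dimension less than $2pj\le n$, and each imposes $n$ independent linear conditions on an operator that annihilates it. So almost surely none of them lies in $\ker\mathcal A$.

If $\dim W\ge j$, then $\mathcal A$ would be injective on the matrices with rows in a $j$-dimensional subspace of $W$. These form a space of dimension $pj\ge n/4$, a contradiction. Hence $\dim W<j$, and $\mathcal A$ is injective on matrices with rows in $W$. One linear system now gives $L^*$, and Gram–Schmidt gives $\Pi^*$.

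The computation consists of polynomially many eliminations on matrices of order $p^{O(d)}$, nested to constant depth. Intermediate entries in an elimination are ratios of minors. Both steps and growth are therefore $p^{O(d)}$. $\square$

**Proof of Theorem 13(b).** Let $S$ be the maximum of $p$, the number of steps and the growth. We may assume $\log S\le p^2/(n\log^2p)$, since otherwise there is nothing to prove. The parameter $D$ of Theorem 11 then satisfies $200D\le2^n$ for large $p$.

Choose a prime $q\in[100D,200D]$, so that $m=1$, and set $\eta=p^2/(25n^2w^2)$. As in the proof of Corollary 12, $\eta\in[n^{-\beta},1/10]$ for some fixed $\beta<1$. Theorem 11 gives a circuit of size $S^{O(1)}$ with advantage at least $1/2$. Exponential LPN implies
$$\log S=\Omega(\eta n)=\Omega\!\left(\frac{p^2}{n\log^2p}\right).$$
This exceeds $\log p$ for large $p$, so the bound applies to the steps or the growth. $\square$
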